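# A Tight Logarithmic Lower Bound for Primal-Dual Natural Actor-Critic in Average Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the Primal-Dual Natural Actor-Critic algorithm of Xu et al. (2025) can converge without Fisher non-degeneracy. We first show that, when the constraint binds, this assumption forces the approximation term in their $\tilde{\mathcal O}(1/\sqrt T)$ guarantee to be at least one. We then turn to softmax policies, which have no approximation error. We construct a Constrained Markov Decision Process (CMDP) with one state and $A=\mathcal O(\log^2T)$ actions on which the published schedule has constant error throughout a horizon of length $T$. Retuning helps little. For a fixed Slater parameter, $\log^2T\lesssim A\le T$, and step sizes at most $A^{-3}$, the best worst-case error on one-state CMDPs is $\Theta(\log A/\log T)$. The lower bound also holds for noiseless damped natural gradients and for exact least squares on on-policy samples. With the constraint removed, the same algorithm has error $\mathrm{poly}(A)\cdot\tilde{\mathcal O}(1/\sqrt T)$ with high probability.

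## 1 Introduction

In average reward Reinforcement Learning (RL), an agent is judged by its long-run performance in an unknown environment. A Constrained Markov Decision Process (CMDP) adds a second long-run average, such as a safety margin, that must stay above a threshold. An algorithm is then assessed by how its optimality gap and its constraint violation decay with the horizon $T$.

For parametrized policies, Xu et al. [1] improved the rate from $\tilde{\mathcal O}(T^{-1/5})$ [2] to $\tilde{\mathcal O}(T^{-1/2})$, up to approximation errors. Their Primal-Dual Natural Actor-Critic (PDNAC) estimates each natural policy gradient (NPG) with a short on-policy inner loop. Naskar and Aggarwal [3] later obtained this rate with neural critics and an unknown mixing time. These results suggest that a constraint does not slow down a natural actor-critic.

All three works assume that the Fisher matrix is uniformly non-degenerate. Softmax policies, the example of zero approximation error given in [1], do not have this property. One might expect the assumption to be removable, because the primal-dual method with *exact* natural gradients does not need it for softmax policies [4]. We show that it cannot be removed, and we identify the rate that remains (Table 1).

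| Result | Policies | Direction | Error |
|---|---|---|---|
| [4], discounted, $K$ iterations | Softmax | Exact NPG | $\mathcal O(K^{-1/2})$ |
| [2] | Fisher non-degenerate | Sampled gradient | $\tilde{\mathcal O}(T^{-1/5})$ + approximation |
| [1], [3] | Fisher non-degenerate | Sampled NPG | $\tilde{\mathcal O}(T^{-1/2})$ + approximation |
| **This paper**, schedule of [1] | Softmax | Sampled NPG | $\Omega(1)$ |
| **This paper**, best tuning | Softmax | Sampled NPG | $\Theta(\log A/\log T)$ |
| **This paper**, constraint removed | Softmax | Sampled NPG | $\tilde{\mathcal O}(T^{-1/2})$ |

*Table 1: The error is the larger of the gap and the violation. The last three rows concern one-state problems with $A$ actions and are stated precisely in Corollary 4.7. The fourth and sixth rows take $A\asymp\log^2T$.*

**Challenges and contributions:** Known lower bounds for softmax policy gradient use a poor initialization [5], a long chain of states [6], or sampling noise [7]. Our example starts from the uniform policy, has one state, and works with or without noise. It also defeats an inner loop that inverts the Fisher matrix down to polynomially small eigenvalues.

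The example uses a feature specific to CMDPs: the optimal policy may need a safe action with only a small probability. While the constraint is slack, the multiplier stays near zero, and the safe action becomes too rare for the inner loop to detect. When the constraint is finally violated, the multiplier favors the safe action. By then, however, the unsafe action is gaining from many mediocre actions faster than the safe action can recover.

Making this precise gives a lower bound for every inner loop length and all small step sizes (Theorem 4.4). A matching upper bound shows that the rate is exact (Theorem 4.5). An upper bound for the unconstrained problem shows that the constraint is the cause (Theorem 4.6).

## 2 Formulation

Consider a finite ergodic CMDP with reward $r\in[0,1]$ and constraint cost $c\in[-1,1]$. For $g\in\{r,c\}$, let $J_g^\pi$ be the long-run average of $g$ under the policy $\pi$. Let $\pi^*$ solve
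$$\max_\pi J_r^\pi\quad\text{s.t.}\quad J_c^\pi\ge0 .$$
The constraint *binds* if $J_c^{\pi^*}=0$. For a smooth class $\{\pi_\theta:\theta\in\mathbb R^d\}$, write $J_g(\theta)=J_g^{\pi_\theta}$.

**Assumption 2.1 (Slater condition).** $J_c(\bar\theta)\ge\delta$ for some $\bar\theta$ and a given $\delta\in(0,1)$.

Put $\Lambda=2/\delta$ and $\mathcal L(\theta,\lambda)=J_r(\theta)+\lambda J_c(\theta)$. Let $\psi_\theta=\nabla_\theta\log\pi_\theta$ be the score. Let $F(\theta)=\mathbb E[\psi_\theta\psi_\theta^\top]$ be the Fisher matrix under the stationary state-action distribution $\nu^{\pi_\theta}$. As in [1], a run of $K$ epochs is measured by
$$\mathrm{Gap}=\frac1K\sum_{k<K}\mathbb E\big[J_r^{\pi^*}-J_r(\theta_k)\big],\qquad \mathrm{Vio}=\frac1K\sum_{k<K}\mathbb E\big[-J_c(\theta_k)\big].$$
We write $\mathrm{Err}=\max\{\mathrm{Gap},\mathrm{Vio}\}$, which is always at most $1$.

Except in Assumption 4.1 and Proposition 4.2, the CMDP has one state and $A\ge2$ actions, and $\pi_\theta(a)\propto e^{\theta(a)}$. Writing $\pi=\pi_\theta$ and $\mathbf e_a$ for a unit vector, we have
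$$J_g(\theta)=\pi^\top g,\qquad\psi(a)=\mathbf e_a-\pi,\qquad F=\mathrm{diag}(\pi)-\pi\pi^\top,\qquad\nabla J_g=Fg .$$
We use the elementary facts $0\preceq F\preceq I$ and
$$F\mathbf e_a=\pi(a)\psi(a),\qquad\|\psi(a)\|^2\le2(1-\pi(a))^2,\qquad w^\top Fw\ge\min_a\pi(a)\,\|w\|^2\ \text{ for }w\perp\mathbf 1. \tag{1}$$

Throughout, $T\ge3$ and $\pi_k=\pi_{\theta_k}$. The expectation $\mathbb E_k$ is conditional on the history before epoch $k$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## 3 Algorithm

We recall Algorithm 1 of [1] in the one-state case. Here the temporal differences of the critic features vanish, and the actions drawn within an epoch are independent.

### 3.1 Estimation Procedure

For a function $X$ of the action, draw a level $Q\ge1$ with $\Pr(Q=j)=2^{-j}$, and draw fresh actions from $\pi_k$. Let $X^j$ be the average of $X$ over the first $2^j$ draws. The Multi-Level Monte Carlo estimate is
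$$\mathrm{ML}[X]=X^0+\mathbb 1\{2^Q\le T_{\max}\}\,2^Q(X^Q-X^{Q-1}).$$
Put $L=1+\log_2T_{\max}$.

**Critic estimation.** For $g\in\{r,c\}$, start from $\eta_0=0$ and take $H$ steps of
$$\eta_{h+1}=\eta_h+\gamma'(\mathrm{ML}[g]-\eta_h).$$
The output is $\eta_g^k$.

**NPG estimator.** Start from $w_0=0$ and take $H$ steps of
$$w_{h+1}=w_h+\gamma\,\mathrm{ML}\big[a\mapsto\psi(a)\big(g(a)-\eta_g^k-\psi(a)^\top w_h\big)\big]. \tag{2}$$
The output is $\omega_g^k$. We call $M=\gamma H$ the *inner budget*.

A tuning is *admissible* if $KH\le T$, $\gamma L\le1/4$ and $\gamma'L\le1\le\gamma'H$. In the notation of [1], $\gamma=\gamma_\omega$ and $\gamma'=c_\gamma\gamma_\xi$, and the conditions imposed there imply admissibility. Both main theorems of [1] use the *published schedule*
$$\alpha=\beta=T^{-1/2},\qquad M=2\log T/\mu,\qquad K=\lfloor T/H\rfloor,\qquad T_{\max}=T,$$
where $\alpha,\beta$ are the step sizes in (3) below and $\mu$ is the Fisher constant given to the algorithm.

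**Two other estimators.** The lower bound also covers the following replacements for the inner loops.

- *Damped NPG.* Use the noiseless quantities $\omega_g^k=(F+I/M)^{-1}\nabla J_g(\theta_k)$ and $\eta_c^k=J_c(\theta_k)$.
- *Least squares.* Draw $M\ge2$ actions from $\pi_k$ and regress $g(a)$ on $\psi(a)$ with a free intercept. Let $\omega_g^k$ be the minimum-norm coefficient, and let $\eta_c^k$ be the sample mean of $c$.

### 3.2 Primal and Dual Updates

Starting from $\theta_0=0$ and $\lambda_0=0$, the algorithm sets
$$\omega_k=\omega_r^k+\lambda_k\omega_c^k,\qquad\theta_{k+1}=\theta_k+\alpha\omega_k,\qquad\lambda_{k+1}=\mathcal P_{[0,\Lambda]}[\lambda_k-\beta\eta_c^k], \tag{3}$$
where $\mathcal P$ denotes projection.

## 4 Global Convergence Analysis

We begin with the policy assumptions of [1], for a general CMDP. Let $\mathrm{Adv}_{\theta,\lambda}$ be the advantage function of $\pi_\theta$ for the reward $r+\lambda c$.

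**Assumption 4.1** (part of [1, Assumptions 4.3–4.5]). For all $\theta$ and all $\lambda\in[0,\Lambda]$, we have $\|\psi_\theta\|\le G_1$, $F(\theta)\succeq\mu I$ with $\mu>0$, and
$$\mathbb E_{\nu^{\pi^*}}\Big[\big(\psi_\theta^\top F(\theta)^{-1}\nabla_\theta\mathcal L(\theta,\lambda)-\mathrm{Adv}_{\theta,\lambda}\big)^2\Big]\le\epsilon_{\rm bias}.$$

Naskar et al. [8] showed that, in unconstrained problems, such assumptions make every policy in the class nearly optimal. Their variational argument has a stronger consequence for CMDPs.

**Proposition 4.2.** *If Assumptions 2.1 and 4.1 hold and the constraint binds, then $\epsilon_{\rm bias}\ge1$. It suffices that Assumption 4.1 hold at $\lambda=\Lambda$ on the set $\{\theta:\mathcal L(\theta,\Lambda)\ge\mathcal L(\bar\theta,\Lambda)\}$.*

**Comments on Assumption 4.1:** The bounds of [1] contain the term $\sqrt{\epsilon_{\rm bias}}$, so they give no information when the constraint binds. The natural repair is to keep $\epsilon_{\rm bias}$ small and give up a uniform $\mu$.

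One-state softmax problems test exactly this repair. All iterates lie in $\mathbf 1^\perp$, where $F(\theta)$ is positive definite for every $\theta$. The score is bounded by $\sqrt2$ and is $1$-Lipschitz, the mixing time is $1$, and $\epsilon_{\rm bias}=0$. The state value function is zero, so the critic needs no features and has no approximation error. Only the uniformity of $\mu$ is missing.

The next lemma contains all that the lower bound uses about the estimators. It shows that an action of probability $\pi(i)\ll1/M$ is updated at only about $M\pi(i)$ times full speed.

**Lemma 4.3.** *For admissible PDNAC, damped NPG and least squares, there is a symmetric stochastic matrix $W_k$, determined by $\pi_k$, with the following properties. Write $q_k(i)=1-W_k(i,i)$.*

*(a) $\mathbb E_k\omega_g^k=(I-W_k)g$ and $\mathrm{Var}_k(\omega_g^k(i))\lesssim q_k(i)$.*

*(b) $q_k(i)\asymp\min\{1,M\pi_k(i)(1-\pi_k(i))\}$.*

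*(c) $W_k(i,j)\lesssim\|\pi_k\|_\infty\min\{1,M\pi_k(i)\}$ for $j\ne i$.*

*(d) $\mathbb E_k\eta_c^k=\rho J_c(\theta_k)$ for a constant $\rho\in[1/2,1]$, and $\mathbb E_k(\eta_c^k)^2\le2$.*

*For PDNAC, $W_k=(I-\gamma F(\theta_k))^H$.*

We can now state the main result.

**Theorem 4.4 (Lower bound).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\delta\in(0,1)$, $A\ge C_0\Lambda^2\log^2T$ and $0<M\le T$. There is a one-state CMDP with $A$ actions that depends only on $(A,M,\delta)$ and satisfies Assumption 2.1, on which the following holds.*

*Run (3) for $K\le T$ epochs with any $\alpha,\beta\in(0,A^{-3}]$ and any estimator of Lemma 4.3 with budget $M$. Then, with probability at least $1-1/A$,*
$$\big[J_r^{\pi^*}-J_r(\theta_k)\big]+2\big[-J_c(\theta_k)\big]\ \ge\ c_0\,\delta^2\,\frac{\log A}{\log(A+M)}\qquad\text{for all }k\le K. \tag{4}$$
*Moreover, $\mathrm{Err}\gtrsim\delta^2\log A/\log(A+M)$.*

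Since (4) holds at every epoch, it also holds for the last iterate, the best iterate, and every mixture of iterates. The dependence on $A$ and $M$ is exact.

**Theorem 4.5 (Matching upper bound).** *Consider admissible PDNAC with $K\ge M$. There are step sizes $\alpha=\beta\le A^{-3}$, depending only on $(A,M,K,\delta)$, such that on every one-state CMDP with $A$ actions satisfying Assumption 2.1,*
$$\mathrm{Err}\lesssim\delta^{-3}\,\frac{\log A}{\log(A+M)}.$$

Without the constraint, a small inner budget is enough.

**Theorem 4.6 (No constraint).** *There is an absolute constant $C_1\ge1$ with the following property. Run admissible PDNAC with $\lambda_k\equiv0$ on any $r\in[0,1]^A$. If $M\ge C_1A^3\log T$ and $\alpha^2K\le1/(C_1A^2)$, then with probability at least $1-1/A$,*
$$\frac1K\sum_{k<K}\Big(\max_ar(a)-J_r(\theta_k)\Big)\le\frac{\log A+2}{\alpha K}.$$

**Corollary 4.7.** *Fix $\delta$ and let $T$ be large.*

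*(i) Let $C_0\Lambda^2\log^2T\le A\le T$. Then*
$$\inf_{\text{tunings}}\ \sup_{\text{CMDPs}}\ \mathrm{Err}=\Theta\Big(\frac{\log A}{\log T}\Big).$$
*The infimum is over admissible tunings of PDNAC with $\alpha,\beta\le A^{-3}$. The supremum is over one-state CMDPs with $A$ actions satisfying Assumption 2.1.*

*(ii) Let $A=\lceil C_0\Lambda^2\log^2T\rceil$. With any admissible $H$ and any input $\mu\ge(\log T)^{-\mathcal O(1)}$, the published schedule has worst-case $\mathrm{Err}=\Omega(1)$.*

*(iii) For the same $A$, take the published schedule with $\mu=1/(C_1A^3)$ and an admissible polylogarithmic $H$. This is one of the tunings in (ii). On every unconstrained problem, its average gap is $\tilde{\mathcal O}(T^{-1/2})$ with probability at least $1-1/A$.*

In the range of (i), accuracy $\varepsilon$ requires a horizon of $A^{\Theta(1/\varepsilon)}$. For polylogarithmic $A$ and large $T$, the step size condition covers every choice $\alpha=T^{-a}$, $\beta=T^{-b}$ with $a,b>0$. This includes the whole family over which [1] optimizes. Both of its inner loop lengths, polylogarithmic and $T^\epsilon$, fall under (ii).

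The hard CMDP satisfies the Slater condition with every parameter below one. Theorem 4.4 therefore also applies when the projection radius is enlarged. Any radius $\Lambda=T^{o(1)}$ still leaves an error of $T^{-o(1)}$ on a problem with $T^{o(1)}$ actions.

These lower bounds concern the update (3). They do not apply to arbitrary algorithms, and they do not contradict the theorems of [1]. The constant $C_0$ is large and has not been optimized.

## 5 Conclusion

For a binding constraint, uniform Fisher non-degeneracy makes the guarantee of PDNAC uninformative. Without that assumption, the algorithm's worst-case rate on one-state softmax problems is $\Theta(\log A/\log T)$, although its unconstrained version is fast. A longer inner loop or an exact solution of the sampled regression does not restore a polynomial rate. Exploratory sampling in the inner loop, as proposed in [8], lies outside our lower bound and is a natural remedy. We leave open the exact dependence on $\delta$, the case of a fixed number of actions, and the behavior of the method with large step sizes or polynomially large multipliers.

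## References

[1] Y. Xu, S. Ganesh, W. U. Mondal, Q. Bai, V. Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. NeurIPS, 2025.

[2] Q. Bai, W. U. Mondal, V. Aggarwal. Learning general parameterized policies for infinite horizon average reward constrained MDPs via primal-dual policy gradient algorithm. NeurIPS, 2024.

[3] A. Naskar, V. Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.

[4] D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. NeurIPS, 2020.

[5] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[6] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

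[7] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

[8] A. Naskar, N. Saxena, S. Ganesh, W. U. Mondal, V. Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[9] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[10] J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans. Understanding the effect of stochasticity in policy optimization. NeurIPS, 2021.

[11] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[12] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). FSTTCS, 2017.

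## A Related Works

Upper bounds for primal-dual policy gradient methods appear in [1–4]. The lower bound quoted in [1, 3] is the statistical rate $\Omega(T^{-1/2})$ of unconstrained problems, which does not reflect any effect of the constraint. Naskar et al. [8] identify the limitations of uniform Fisher non-degeneracy. They also give unconstrained examples in which on-policy NPG becomes trapped, for instance at a suboptimal stationary point. Our policy class has no such points. Proposition 4.2 applies their argument to the supremum of the Lagrangian.

For unconstrained softmax bandits, exact policy gradient from the uniform policy keeps the probability of the best action at least $1/A$ [9]. Poor initializations cause long plateaus [5]. Li et al. [6] prove an exponential lower bound for unpreconditioned policy gradient on MDPs with many states. On-policy importance-weighted NPG can commit to a wrong action because of noise [10].

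The construction closest to ours is that of Lattimore [7], for a diffusion model of unpreconditioned policy gradient. It also uses many inferior actions to entrench a wrong leader. There, noise chooses the leader, and the loss per round that is established vanishes with the step size. Here, the slack constraint chooses the leader, the loss does not depend on the step sizes, and the gradient is preconditioned. We know of no earlier logarithmic lower bound on the rate of an NPG primal-dual method.

Our upper bounds use the Kullback–Leibler potential of [11] and the primal-dual argument of [4]. The covariance recursion in Appendix C is a standard device for least squares; see [12].

## B Proof of Proposition 4.2

The performance difference lemma [2] states that
$$J_r^{\pi^*}+\lambda J_c^{\pi^*}-\mathcal L(\theta,\lambda)=\mathbb E_{\nu^{\pi^*}}[\mathrm{Adv}_{\theta,\lambda}].$$
Since $J_c^{\pi^*}=0$, Jensen's inequality and Assumption 4.1 give
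$$\mathcal L(\theta,\Lambda)-J_r^{\pi^*}\le\sqrt{\epsilon_{\rm bias}}+\frac{G_1}{\mu}\|\nabla_\theta\mathcal L(\theta,\Lambda)\|.$$
Fix $\varepsilon>0$. Because $\mathcal L$ is bounded, the function $\mathcal L(\theta,\Lambda)-\varepsilon\|\theta-\bar\theta\|$ has a maximizer $\theta_\varepsilon$. This point satisfies $\|\nabla_\theta\mathcal L(\theta_\varepsilon,\Lambda)\|\le\varepsilon$ and $\mathcal L(\theta_\varepsilon,\Lambda)\ge\mathcal L(\bar\theta,\Lambda)\ge\Lambda\delta=2$. As $J_r^{\pi^*}\le1$, we obtain $1\le\sqrt{\epsilon_{\rm bias}}+G_1\varepsilon/\mu$. Let $\varepsilon\to0$. ∎

## C Proof of Lemma 4.3

Fix an epoch and drop the index $k$. Write $\pi_i=\pi(i)$ and $f_i=\pi_i(1-\pi_i)=F(i,i)$.

### C.1 PDNAC

Suppose $X(a)$ has covariance $\Sigma$. Then $X^j-X^{j-1}$ has mean zero, covariance $2^{-j}\Sigma$, and cross-covariance $-2^{-j}\Sigma$ with $X^0$. Summing over levels shows that $\mathrm{ML}[X]$ is unbiased and has covariance at most $L\Sigma$.

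*Part (d).* We have $\mathbb E\eta_g=\rho J_g$ with $\rho=1-(1-\gamma')^H\ge1-1/e$. Also,
$$\mathrm{Var}(\eta_g)\le\frac{\gamma'^2L}{1-(1-\gamma')^2}\le\gamma'L\le1 .$$
This proves (d). It also shows that $b=J_g-\eta_g$ satisfies $\mathbb Eb^2\le2$.

*Part (a).* The matrix $U=I-\gamma F$ is symmetric and stochastic, and $0\preceq U\preceq I$. Put $W=U^H$. Condition on $\eta_g$ and let $d_h=g-w_h$. Since $\psi(a)^\top g=g(a)-J_g$, the function averaged in (2) is $\psi(a)(\psi(a)^\top d_h+b)$, whose mean is $Fd_h$. Hence $\mathbb Ed_h=U^hg$ and $\mathbb Ew_H=(I-W)g$, whatever the value of $\eta_g$.

Let $\Sigma_h$ be the covariance of $d_h$, and put $s=(2+|b|)^2/2$. We prove $\Sigma_h\preceq s(I-U^h)$ by induction, starting from $\Sigma_0=0$. Since $\|U^hg\|_\infty\le1$ and $\|\psi(a)\|^2\le2$, each fixed action $a$ satisfies
$$\mathbb E(\psi(a)^\top d_h+b)^2\le(2+|b|)^2+2s=4s .$$
Using $4\gamma L\le1$ and $\gamma F=I-U$, we get
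$$\Sigma_{h+1}\preceq U\Sigma_hU+4s\gamma^2LF\preceq sU(I-U^h)+s(I-U)=s(I-U^{h+1}).$$
Finally, $\mathbb Es\le4+\mathbb Eb^2\le6$, so $\mathrm{Var}(\omega_g(i))\le6q(i)$.

*Part (b).* For $t\in[0,1]$,
$$\frac{Mt}{1+Mt}\le1-(1-\gamma t)^H\le\min\{1,Mt\}.$$
The right inequality gives $q(i)\le\min\{1,Mf_i\}$. By (1), $\|F\mathbf e_i\|^2\le2f_i^2$. The left inequality and Cauchy–Schwarz for the spectral measure of $F$ at $\mathbf e_i$ then give
$$q(i)\ge\mathbf e_i^\top MF(I+MF)^{-1}\mathbf e_i\ge\frac{Mf_i^2}{f_i+M\|F\mathbf e_i\|^2}\ge\frac{Mf_i}{1+2Mf_i}. \tag{5}$$

*Part (c).* Let $\xi_h=U^h\mathbf e_i$, which is a probability vector, and let $m_h=\pi^\top\xi_h$. For $h\le H$, we have $1-\xi_h(i)\le\min\{1,M\pi_i\}$. Thus
$$m_h\le\pi_i+\|\pi\|_\infty\min\{1,M\pi_i\}.$$
For $j\ne i$, we have $\xi_0(j)=0$ and $\xi_{h+1}(j)=(1-\gamma\pi_j)\xi_h(j)+\gamma\pi_jm_h$. Therefore
$$W(i,j)\le\min\{1,M\pi_j\}\max_{h\le H}m_h\le2\|\pi\|_\infty\min\{1,M\pi_i\}. \tag{6}$$
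This step needs only $\gamma\le1$.

### C.2 Damped NPG

Here $\omega_g=(I-W)g$, where
$$W=(I+MF)^{-1}=\sum_{h\ge0}\frac{M^h}{(1+M)^{h+1}}(I-F)^h .$$
The weights form a probability distribution with mean $M$, so $W$ is symmetric and stochastic. Apply (6) to each power and use the concavity of $h\mapsto\min\{1,h\pi_i\}$ to obtain (c). Part (b) follows from (5) and $I-W\preceq MF$. Parts (a) and (d) are immediate.

### C.3 Least Squares

Let $S$ be the set of sampled actions. The exact fits are the vectors $w$ for which $w-g$ is constant on $S$. The one of minimum norm is $(I-P_S)g$, where $P_S$ averages the coordinates in $S$ and fixes the others. Put $W=\mathbb EP_S$.

Let $E_i$ be the event $\{i\in S,\ |S|\ge2\}$. Then $\Pr(E_i)/2\le q(i)\le\Pr(E_i)$ and $|\omega_g(i)|\le2\cdot\mathbb 1_{E_i}$, which gives (a). Splitting the draws into pairs for the lower bound and using a union bound for the upper bound gives (b):
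$$1-(1-2f_i)^{\lfloor M/2\rfloor}\le\Pr(E_i)\le\min\{1,M\pi_i,M(1-\pi_i)\}.$$

If $\hat\pi$ is the empirical distribution of $m$ of the draws, then $1/|S|\le\|\hat\pi\|^2$ and $\mathbb E\|\hat\pi\|^2\le1/m+\|\pi\|_\infty$. So, even conditionally on at most two draws, $\mathbb E[1/|S|]\lesssim1/M+\|\pi\|_\infty$. Union bounds over the positions of $i$ and $j$ yield
$$W(i,j)=\mathbb E\frac{\mathbb 1\{i,j\in S\}}{|S|}\lesssim\min\{1,M\pi_i,M^2\pi_i\pi_j\}\Big(\frac1M+\|\pi\|_\infty\Big).$$
For (c), use the first two entries of the minimum when $M\|\pi\|_\infty\ge1$, and the third otherwise. Part (d) is immediate. ∎

## D Proof of Theorem 4.4

### D.1 The Hard CMDP

Put
$$\ell=\log T,\qquad n=A-2,\qquad p=p_0\frac{\log A}{\log(A+M)},\qquad\kappa=\frac{p}{4\Lambda^2}.$$
The absolute constant $p_0\in(0,1/2]$ is fixed in Section D.4, and no implicit constant before that point depends on it. The constant $C_0$ is chosen last.

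The actions are an unsafe action $u$, a safe action $v$, and a set $\mathcal B$ of $n$ identical actions.

| Action | $r$ | $c$ |
|---|---|---|
| $u$ | $1$ | $-\kappa$ |
| $b\in\mathcal B$ | $1-p$ | $\Lambda\kappa$ |
| $v$ | $0$ | $1$ |

Assumption 2.1 holds because $c(v)=1$. The policy with weights $1/(1+\kappa)$ on $u$ and $\kappa/(1+\kappa)$ on $v$ has cost $0$ and reward $1/(1+\kappa)$. It is optimal, because $r+c/(1+\kappa)\le1/(1+\kappa)$ at every action. In particular, $J_r^{\pi^*}\ge1-\kappa$.

Since $\Lambda>2$, the vector $r+2c$ is at most $1-2\kappa$ at every action other than $v$. It equals $2$ at $v$. Thus
$$J_r^{\pi^*}-J_r(\theta)-2J_c(\theta)\ge\kappa-2\pi_\theta(v). \tag{7}$$
It suffices to show that $\pi_k(v)$ never exceeds $\kappa/4$.

### D.2 Decomposition of the Iterates

Up to a multiple of $\mathbf 1$, we have $r+\lambda c=\Delta(\lambda)\mathbf e_u-D(\lambda)\mathbf e_v$. For $\lambda\in[0,\Lambda]$, the coefficients satisfy
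$$\Delta(\lambda)=p-\lambda\kappa(1+\Lambda)\in[p/2,p],\qquad D(\lambda)=1-p-\lambda(1-\Lambda\kappa)\in[-\Lambda,1].$$
Define
$$X_k=\alpha\sum_{j<k}\Delta(\lambda_j)(I-W_j)\mathbf e_u,\qquad x_k=X_k(u),\qquad z_k=x_k-\log n .$$
The sequence $x_k$ is nondecreasing and starts at $0$. The other coordinates of $X_k$ are nonpositive and sum to $-x_k$.

Call epoch $j$ *early* if $z_j\le\log\Lambda-6$. The early epochs form an initial segment. Put $D_j=1-p$ if $j$ is early, and $D_j=D(\lambda_j)$ otherwise. Define
$$Y_k=\alpha\sum_{j<k}D_j(I-W_j)\mathbf e_v,\qquad y_k=Y_k(v).$$
By Lemma 4.3(a), $\theta_k=X_k-Y_k+N_k$, where
$$N_k=\alpha\sum_{j<k}(\omega_j-\mathbb E_j\omega_j)+\alpha(1-\Lambda\kappa)\sum_{j<k,\ j\text{ early}}\lambda_j(I-W_j)\mathbf e_v . \tag{8}$$
The following quantity bounds both the cross terms and the total decrease of $y$:
$$R_k=\alpha\sum_{j<k}\Big[(1+|D_j|)\max_{i\ne v}W_j(v,i)+\max\{-D_j,0\}\,q_j(v)\Big].$$

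Call $k$ *regular* if $x_k\le n$, $R_k\le1$ and $\|N_k\|_\infty\le1$. Let $k^\star$ be the first index that is not regular, or $K$ if that is smaller. This is a stopping time.

We show that $x_{k^\star}\le n$ and $R_{k^\star}\le1$ on every sample path, and that $\|N_{k^\star}\|_\infty\le1$ with probability at least $1-1/A$. On that event $k^\star$ is regular, so every $k\le K$ is regular.

### D.3 Estimates at Regular Epochs

Let $k$ be regular. Since $R_k\le1$, we have $|X_k(v)|\le1$, $|Y_k(i)|\le1$ for $i\ne v$, and
$$y_k\ge y_j-1\quad\text{for all }j\le k. \tag{9}$$
Consequently,
$$|\theta_k(u)-x_k|\le2,\qquad|\theta_k(v)+y_k|\le2,\qquad|\theta_k(b)-X_k(b)|\le2\quad(b\in\mathcal B).$$
In particular, $\theta_k(v)\le3$ and $\theta_k(b)\le2$. Because $\sum_bX_k(b)\ge-x_k\ge-n$, Jensen's inequality gives
$$ne^{-3}\le\sum_{b\in\mathcal B}e^{\theta_k(b)}\le ne^2 .$$
It follows that
$$\pi_k(v)\le e^6/n,\qquad\pi_k(u)\le e^{z_k+5}\pi_k(\mathcal B). \tag{10}$$

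The softmax normalizer is $\asymp n(1+e^{z_k})$. Hence $\pi_k(u)(1-\pi_k(u))\asymp e^{-|z_k|}$ and $\|\pi_k\|_\infty\lesssim\min\{1,e^{z_k}\}$. Define
$$\varphi(z)=\min\Big\{1,\frac{M}{n(1+e^z)}\Big\}.$$
As $\pi_k(v)\le1/2$ for large $C_0$, Lemma 4.3(b) and (c) give
$$q_k(u)\asymp\frac1{1+e^{|z_k|}/M},\qquad q_k(v)\asymp\frac1{1+ne^{y_k}(1+e^{z_k})/M}, \tag{11}$$
$$q_k(i)\lesssim\varphi(z_k)\quad(i\ne u),\qquad\max_{i\ne v}W_k(v,i)\lesssim\min\{1,e^{z_k}\}\,q_k(v). \tag{12}$$

We use $z$ as a clock. For $j<k^\star$, the increment $z_{j+1}-z_j=\alpha\Delta(\lambda_j)q_j(u)$ is at most $1$. So (11) implies, for every positive function $f$ whose logarithm is $1$-Lipschitz,
$$\alpha f(z_j)\asymp\frac1p\int_{z_j}^{z_{j+1}}f(z)\Big(1+\frac{e^{|z|}}M\Big)dz . \tag{13}$$

For $j<k^\star$, the bounds (11) and the inequality $e^t-1\le2t$ on $[0,1]$ also give
$$e^{x_{j+1}}-e^{x_j}\lesssim\alpha Mn\le M,\qquad e^{y_{j+1}}-e^{y_j}\lesssim\alpha M/n\le M .$$
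Since $KM\le T^2$, we conclude that
$$x_k\lesssim\ell\quad\text{and}\quad y_k\lesssim\ell\qquad(k\le k^\star). \tag{14}$$
Thus $x_{k^\star}\le n$ for large $C_0$. Moreover, the interval $[z_0,z_{k^\star}]$ has length $\lesssim\ell$.

### D.4 Loss of the Safe Action

Let $k_1$ be the first index with $x_k\ge\frac12\log n$, or $k^\star$ if that is smaller. For $j<k_1$ we have $e^{z_j}\le n^{-1/2}$. For large $C_0$, these epochs are therefore early, and $y_{j+1}-y_j=\alpha(1-p)q_j(v)$. By (12) and (14),
$$R_{k_1}\lesssim y_{k_1}/\sqrt n\lesssim\ell/\sqrt n . \tag{15}$$
If $k_1=k^\star$, this already gives $R_{k^\star}\le1$ for large $C_0$. Until the end of Section D.5, suppose that $k_1<k^\star$.

We estimate $\alpha k_1$ in two ways. By (13),
$$\alpha k_1\gtrsim\frac1p\int_{-\log n}^{-\frac12\log n}\Big(1+\frac{e^{-z}}M\Big)dz\gtrsim\frac1p\Big(\log n+\frac nM\Big).$$
By (11), $\alpha\lesssim(1+ne^{y_j}/M)(y_{j+1}-y_j)$ for $j<k_1$. Put $\chi=ne^{y_{k_1}}/M$. Bounding the left Riemann sum by the integral gives $\alpha k_1\lesssim y_{k_1}+\chi$. Furthermore,
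$$y_{k_1}=\log\chi+\log(M/n)\le\chi+\log(A+M).$$
Hence, for an absolute constant $c_1>0$,
$$2\chi+\log(A+M)\ge\frac{c_1}p\Big(\log n+\frac nM\Big).$$

By the definition of $p$, we have $\log(A+M)\le2p_0(\log n)/p$. We now fix $p_0=\min\{1/2,c_1/4\}$ and obtain
$$ne^{y_{k_1}}\gtrsim\frac{M\log n+n}p. \tag{16}$$
With $p_0$ fixed, $M\le T$ also gives $1/p\lesssim\ell$.

### D.5 Failure to Recover

Let $k_1\le j<k^\star$. By (9), (11) and (16),
$$q_j(v)\lesssim\frac{Mp}{M\log n+n}\cdot\frac1{1+e^{z_j}}.$$
If $j$ is early, (12) gives $R_{j+1}-R_j\lesssim\alpha\min\{1,e^{z_j}\}q_j(v)$. Otherwise $z_j>-6$, and $R_{j+1}-R_j\lesssim\alpha\Lambda q_j(v)$ because $W_j(v,i)\le q_j(v)$. In both cases,
$$R_{j+1}-R_j\lesssim\frac{\alpha Mp}{M\log n+n}\,e^{-|z_j|}\big(1+\Lambda\mathbb 1\{z_j>\log\Lambda-6\}\big).$$
Apply (13) with $f(z)=e^{-|z|}$. The indicator is nondecreasing in $z$, so it can be moved inside the integral:
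$$R_{k^\star}-R_{k_1}\lesssim\frac1{M\log n+n}\int_{z_0}^{z_{k^\star}}\big(Me^{-|z|}+1\big)\big(1+\Lambda\mathbb 1\{z>\log\Lambda-6\}\big)dz .$$
We have $\Lambda\int_{\log\Lambda-6}^\infty e^{-z}dz=e^6$. Together with (14), this shows that the integral is $\lesssim M+\Lambda\ell$. Combining with (15),
$$R_{k^\star}\lesssim\frac\ell{\sqrt n}+\frac1{\log n}+\frac{\Lambda\ell}n .$$
Therefore $R_{k^\star}\le1$ for large $C_0$.

### D.6 Control of the Noise

For $z\ge-\log n$,
$$\varphi(z)\Big(1+\frac{e^{|z|}}M\Big)\le1+\frac{e^{|z|}}{n(1+e^z)}\le2 .$$
By (13) and (14), every sample path satisfies
$$\alpha\sum_{j<k^\star}\varphi(z_j)\lesssim\frac\ell p,\qquad\alpha\sum_{j<k^\star}q_j(u)\le\frac{2x_{k^\star}}p\lesssim\frac\ell p. \tag{17}$$

*The first term of (8)* is a martingale. By Lemma 4.3(a), (12) and (17), its expected squared norm at $k^\star$ is
$$\lesssim\alpha^2\Lambda^2\,\mathbb E\sum_{j<k^\star}\sum_iq_j(i)\lesssim\alpha A\Lambda^2\ell^2\le\frac1{C_0A}.$$

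*The second term of (8)* involves the epochs $j<k_2$, where $k_2$ is the first index that is not early, or $k^\star$ if that is smaller. For these epochs, (10) gives $\pi_j(u)\le\Lambda\pi_j(\mathcal B)/2$. Hence
$$J_c(\theta_j)=\kappa\big(\Lambda\pi_j(\mathcal B)-\pi_j(u)\big)+\pi_j(v)\ge\kappa\max\{\pi_j(\mathcal B),\pi_j(u)\}+\pi_j(v)\ge\kappa/2 .$$
The dual update satisfies $\lambda_{j+1}^2\le\lambda_j^2-2\beta\lambda_j\eta_c^j+\beta^2(\eta_c^j)^2$. Summing up to the stopping time $k_2$ and using Lemma 4.3(d) gives
$$\mathbb E\sum_{j<k_2}\lambda_j\le\frac{4\beta}\kappa\,\mathbb Ek_2 .$$

Put $\varphi_0=\min\{1,M/n\}$. For $j<k_2$ we have $\|(I-W_j)\mathbf e_v\|_\infty=q_j(v)\lesssim\varphi_0$. We also have $1+e^{z_j}\le\Lambda$, so $\varphi_0\le\Lambda\varphi(z_j)$. Then (17) gives $\alpha\varphi_0k_2\lesssim\Lambda\ell/p$. The expected sup norm of the second term of (8) at $k^\star$ is therefore
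$$\lesssim\frac{\beta\Lambda\ell}{\kappa p}\lesssim\beta\Lambda^3\ell^3\le\frac1{C_0A}.$$

Markov's inequality, applied to each of the two terms, gives $\Pr(\|N_{k^\star}\|_\infty>1)\le1/A$ for large $C_0$.

### D.7 Optimality Gap and Constraint Violation

With probability at least $1-1/A$, every $k\le K$ is regular. We have $\kappa A\gtrsim A/(\Lambda^2\ell)\ge C_0$, so (10) gives $\pi_k(v)\le\kappa/4$ for large $C_0$. By (7), the left side of (4) is then at least $\kappa/2=\delta^2p/32$. This proves (4).

On the complementary event, that side is at least $-3$. For large $C_0$,
$$3\,\mathrm{Err}\ge\mathrm{Gap}+2\,\mathrm{Vio}\ge\Big(1-\frac1A\Big)\frac\kappa2-\frac3A\ge\frac\kappa4 .$$
This completes the proof. ∎

## E Proof of Theorem 4.5

If $M<A^4$, the claim follows from $\mathrm{Err}\le1$. Assume $M\ge A^4$ and set
$$t=\frac{\log M}{24\Lambda},\qquad\alpha=\beta=\frac tK\le M^{-3/4}\le A^{-3}.$$
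Let $g_k=r+\lambda_kc$. The entries of $g_k$ lie in an interval of length at most $3\Lambda$, so $\|\mathbb E_k\omega_k\|_\infty\le3\Lambda$.

**Bias of the NPG estimate.** Let $\Xi_k=\alpha\sum_{j<k}(\omega_j-\mathbb E_j\omega_j)$. Lemma 4.3(a) gives
$$\Pr(\|\Xi_k\|>1)\lesssim\alpha^2KA\Lambda^2\le\frac{A\log^2M}M\lesssim M^{-1/2}.$$
If $\|\Xi_k\|\le1$, then $\|\theta_k\|_\infty\le\frac18\log M+1$, and so $\min_a\pi_k(a)\ge e^{-2}M^{-1/2}$. By (1), the norm of $W_k$ on $\mathbf 1^\perp$ is then at most $\exp(-e^{-2}\sqrt M)$. We also have $\|g_k\|\le2\Lambda\sqrt A$, and $|(\pi^*-\pi_k)^\top W_kg_k|\le3\Lambda$ on every sample path. Thus
$$\mathbb E\big|(\pi^*-\pi_k)^\top W_kg_k\big|\lesssim\Lambda M^{-1/2}.$$

**Primal and dual inequalities.** As a function of $\theta$, the divergence $\mathrm{KL}(\pi^*\|\pi_\theta)$ has gradient $\pi_\theta-\pi^*$ and Hessian $F\preceq I$. So $\Phi_k=\mathrm{KL}(\pi^*\|\pi_k)$ satisfies $\Phi_0\le\log A$ and
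$$\Phi_{k+1}\le\Phi_k-\alpha(\pi^*-\pi_k)^\top\omega_k+\tfrac12\alpha^2\|\omega_k\|^2. \tag{18}$$
Take expectations and sum, using $J_c^{\pi^*}\ge0$ and $\mathbb E\|\omega_k\|^2\lesssim A\Lambda^2$:
$$\mathrm{Gap}-\frac1K\sum_{k<K}\mathbb E[\lambda_kJ_c(\theta_k)]\lesssim\frac{\log A}t+\alpha A\Lambda^2+\frac\Lambda{\sqrt M}.$$
For $\lambda\in[0,\Lambda]$, non-expansiveness of the projection and Lemma 4.3(d) give
$$\frac\rho K\sum_{k<K}\mathbb E[(\lambda_k-\lambda)J_c(\theta_k)]\le\frac{\Lambda^2}{2t}+\beta .$$
Dividing the second inequality by $\rho$ and adding the first yields
$$\mathrm{Gap}+\lambda\,\mathrm{Vio}\lesssim\Lambda^3\frac{\log A}{\log M}\qquad(0\le\lambda\le\Lambda). \tag{19}$$

Taking $\lambda=0$ bounds the gap. By linear programming duality, there is $\lambda^*\ge0$ with $J_r^\pi+\lambda^*J_c^\pi\le J_r^{\pi^*}$ for all $\pi$. Hence $\mathrm{Gap}+\lambda^*\mathrm{Vio}\ge0$. Assumption 2.1 gives $\lambda^*\le\Lambda/2$, so $\Lambda-\lambda^*\ge1$. Subtracting from (19) at $\lambda=\Lambda$ bounds the violation. Finally, $\log M\asymp\log(A+M)$. ∎

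## F Proof of Theorem 4.6

Order the actions so that $r(1)\le\dots\le r(A)$, and take $\pi^*=\mathbf e_A$. Put $\bar\omega_k=(I-W_k)r$ and $\vartheta_k=\alpha\sum_{j<k}\bar\omega_j$. Consider the bounds
$$\max_{k\le K}\|\theta_k-\vartheta_k\|\le1,\qquad\max_{k\le K}\Big|\alpha\sum_{j<k}(\pi^*-\pi_j)^\top(\omega_j-\bar\omega_j)\Big|\le1,\qquad\alpha^2\sum_{j<K}\|\omega_j\|^2\le1 .$$
By Lemma 4.3(a) and the inequalities of Doob and Markov, they fail with probability $\lesssim A\alpha^2K$. This probability is at most $1/A$ for large $C_1$. We work on the event where all three hold.

**Length of the mean path.** Since $\theta_k\perp\mathbf 1$, the softmax normalizer is at least $1$. Hence
$$|\bar\omega_k(i)|\le q_k(i)\le\min\{1,Me^{\vartheta_k(i)+1}\}.$$
It follows that $e^{-\vartheta_{k+1}(i)}-e^{-\vartheta_k(i)}\lesssim M$, and so $-\vartheta_K(i)\lesssim\log T$. The coordinates of $\vartheta_K$ sum to zero, which gives $\|\vartheta_K\|_1\lesssim A\log T$.

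By symmetry of $W_k$,
$$\sum_ii\,\bar\omega_k(i)=\sum_{i<j}W_k(i,j)(j-i)\big(r(j)-r(i)\big)\ge\tfrac12\|\bar\omega_k\|_1 .$$
Summing over $k$ yields
$$\alpha\sum_{k<K}\|\bar\omega_k\|_1\le2A\|\vartheta_K\|_1\lesssim A^2\log T. \tag{20}$$

**Accumulated bias.** For $t\in[0,1]$, we have $Mt(1-\gamma t)^H\le1-(1-\gamma t)^H$. Hence $\|F(\theta_k)W_kr\|\le\|\bar\omega_k\|/M$. By (1), $\pi^*-\pi_k=F(\theta_k)\mathbf e_A/\pi_k(A)$. With $\Phi_k=-\log\pi_k(A)$, this gives
$$(\pi^*-\pi_k)^\top W_kr\le e^{\Phi_k}\|\bar\omega_k\|/M .$$
Summing (18), we obtain for every $k\le K$
$$\Phi_k+\alpha\sum_{j<k}\big(r(A)-J_r(\theta_j)\big)\le\log A+\frac32+\frac\alpha M\sum_{j<k}e^{\Phi_j}\|\bar\omega_j\| .$$

Suppose $\Phi_j\le\log A+2$ for all $j<k$. By (20), the last term is $\lesssim A^3\log T/M$, so it is at most $1/2$ for large $C_1$. Both terms on the left are nonnegative. By induction, the left side is at most $\log A+2$ for every $k\le K$. Taking $k=K$ proves the theorem. ∎

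## G Proof of Corollary 4.7

(i) Every admissible tuning has $M\le T$, so $A+M\le2T$, and Theorem 4.4 gives the lower bound. For the upper bound, take $T_{\max}=T$, $K=H=\lfloor\sqrt T\rfloor$ and $\gamma=\gamma'=1/(4L)$. For large $T$, this tuning is admissible and $T^{1/3}\le M\le K$. Apply Theorem 4.5.

(ii) For large $T$, we have $T^{-1/2}\le A^{-3}$. Both $A$ and $M=2\log T/\mu$ are at most polylogarithmic in $T$, and $A\ge\log^2T$. Hence $\log(A+M)=\mathcal O(\log A)$. Apply Theorem 4.4.

(iii) Here $M=2C_1A^3\log T$ and $\alpha^2K\le1/H\le1/M$, so Theorem 4.6 applies. Since $\alpha K\ge\sqrt T/(2H)$, the average gap is at most $2H(\log A+2)/\sqrt T$. ∎
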